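\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Maas}{\mathcal{M}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Deg}{\mathrm{d}}
\newcommand{\Vol}{\mathrm{Vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Global Linearization of Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Wan and Cloninger showed that near a fixed positive density, Maas' discrete transportation distance on a weighted graph is close to a resistance distance, which is Hilbertian. We determine, up to logarithms, the worst-case cost of replacing it by a Hilbertian distance on the \emph{entire} probability simplex. For every connected graph on $n$ vertices, whatever its weights, the discrete transportation distance embeds into Hilbert space with distortion $O(\sqrt n\,\log^{3/2}n)$. Distortion $\Omega(\sqrt n)$ is necessary already for weighted trees of maximum degree three, and polynomial distortion is necessary for some unweighted graphs. The starting point is a static formula: up to universal constants, the distance between two measures is a sum of two resistance norms at an optimally chosen reference measure. It leads to an explicit kernel with the optimal loss $O(\sqrt n)$ at any prescribed scale. To handle all scales at once, we select reference measures by a randomized prediction scheme that needs only $O(n\log n)$ corrections over infinitely many scales.
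\end{abstract}

\section{Introduction}

Linearized optimal transport replaces a transportation metric by the distance between feature vectors in a Hilbert space, where the tools of linear data analysis apply. The features are usually built from the tangent space at a reference measure. For the $2$-Wasserstein distance the tangent norm is a weighted negative Sobolev norm, and Peyre~\cite{peyre} proved nonasymptotic comparisons between the two, such as
\begin{align}\label{eq:peyre}
\Wass_2(\mu,\nu)\le 2\,\|\mu-\nu\|_{\dot H^{-1}(\mu)}.
\end{align}
A data set, however, need not lie near any one reference measure. This paper asks how accurate a Hilbertian surrogate for transport on a graph can be if it must work for all pairs of measures.

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and positive edge weights. Write $\Deg_x=\sum_{y\sim x}w_{xy}$, $\Vol_w(G)=\sum_x\Deg_x$ and $\pi(x)=\Deg_x/\Vol_w(G)$. Let $\Prob(V)$ be the probability simplex, $\Prob_\star(V)$ its interior, $\R^V_+$ the cone of nonnegative vectors, and $\R^V_0$ the space of vectors with sum zero. Inequalities between vectors are coordinatewise. With $\theta(a,b)=\int_0^1a^{1-t}b^t\,dt$ denoting the logarithmic mean, each $\rho\in\R^V_+$ determines a Laplacian matrix $L_\rho$ through
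\begin{align*}
f^\top L_\rho f=\sum_{\{x,y\}\in E}w_{xy}\,\theta\Bigl(\frac{\rho(x)}{\pi(x)},\frac{\rho(y)}{\pi(y)}\Bigr)\,(f(x)-f(y))^2 .
\end{align*}
The \emph{resistance norm} of $h\in\R^V$ at the reference measure $\rho$ is given by
\begin{align}\label{eq:norm}
\|h\|_\rho^2:=\sup_{f\in\R^V}\bigl\{2f^\top h-f^\top L_\rho f\bigr\}.
\end{align}
This equals $h^\top L_\rho^\dagger h$ if $h$ is in the range of $L_\rho$, and $+\infty$ otherwise. Here $\dagger$ denotes the pseudoinverse.

\begin{definition}[Discrete transportation distance~\cite{maas}]
For $\mu,\nu\in\Prob_\star(V)$, set
\begin{align*}
\Maas(\mu,\nu)^2:=\inf\int_0^1\|\dot\rho_t\|_{\rho_t}^2\,dt,
\end{align*}
where the infimum is over $\mathcal C^1$ curves in $\Prob_\star(V)$ from $\mu$ to $\nu$.
\end{definition}

Thus $\Maas$ is the distance of a Riemannian metric on $\Prob_\star(V)$, and it is also the infimum of the lengths of piecewise $\mathcal C^1$ curves. The normalization is that of Robertson, Wan and Cloninger~\cite{rwc}. They proved that $\Maas(\mu,\mu+\varepsilon h)=(1+O(\varepsilon))\|\varepsilon h\|_\mu$, with explicit constants depending on $\min_x\mu(x)$ and on a spectral gap, and proposed the resistance distance $\|\mu-\nu\|_\pi$ as a surrogate for $\Maas$ in suitable regimes.

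Such an approximation cannot be global. In the bipartite example of~\cite{rwc}, the ratio $\Maas(\mu,\nu)/\|\mu-\nu\|_\pi$ is unbounded near the boundary of the simplex. We therefore allow arbitrary feature maps.

\begin{definition}[Euclidean distortion]
We denote by $c_2(G)$ the infimum of those $D$ for which there is a map $F$ from $\Prob_\star(V)$ to a Hilbert space with
\begin{align*}
D^{-1}\Maas(\mu,\nu)\le\|F(\mu)-F(\nu)\|\le\Maas(\mu,\nu),\qquad\mu,\nu\in\Prob_\star(V).
\end{align*}
\end{definition}

Since the metric tensor degenerates at the boundary, it is not evident that $c_2(G)$ is finite. Throughout, $C$ and $c$ denote positive universal constants.

\paragraph{Main contribution.}
A global linearization always exists, and its quality can be bounded in terms of the number of vertices alone.

\begin{theorem}[Global linearization]\label{thm:main}
Every connected weighted graph $G$ on $n\ge2$ vertices satisfies
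\begin{align*}
c_2(G)\le C\sqrt n\,(\log n)^{3/2}.
\end{align*}
\end{theorem}

The bound involves neither the weights, nor a spectral gap, nor a lower bound on the densities. The embedding extends by continuity to the metric completion of $\Prob_\star(V)$. The theorem may be read as a nonlinear counterpart of John's theorem~\cite{john}, which gives distortion $\sqrt n$ for $n$-dimensional normed spaces. It is proved in Section~\ref{sec:global}.

\paragraph{Second contribution.}
The exponent $1/2$ is the right one.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge6$ there are a weighted tree $G$ on $n$ vertices, of maximum degree three, and a number $R>0$ with the following property. For every $1$-Lipschitz map $F$ from $(\Prob_\star(V),\Maas)$ to a Hilbert space, some pair $\mu,\nu$ has $\Maas(\mu,\nu)\ge R$ and $\|F(\mu)-F(\nu)\|\le CR/\sqrt n$. In particular, $c_2(G)\ge c\sqrt n$.
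\item For infinitely many $n$ there is an unweighted graph $G$ on $n$ vertices with $c_2(G)\ge c\,n^{1/6}/\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

Hence the supremum of $c_2(G)$ over weighted graphs on $n$ vertices is $n^{1/2+o(1)}$. The obstruction is specific to discrete transport. Mass resting at a vertex raises the conductance of the adjacent edges, and so it helps other mass to move. When many slow edges compete for this help, their costs add as in $\ell_1$. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\paragraph{Third contribution.}
Two intermediate results give explicit global surrogates. First, if the reference measure may depend on the pair, then resistance norms capture $\Maas$ with no dependence on the graph.

\begin{theorem}[Static resistance formula]\label{thm:static}
For $\mu,\nu\in\Prob_\star(V)$, let
\begin{align*}
\Stat(\mu,\nu):=\inf_{\rho\in\Prob(V)}\bigl(\|\rho-\mu\|_\rho+\|\rho-\nu\|_\rho\bigr).
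\end{align*}
Then $\frac{\sqrt3}{2}\Stat(\mu,\nu)\le\Maas(\mu,\nu)\le2\,\Stat(\mu,\nu)$.
\end{theorem}

Second, at a prescribed scale the logarithm in Theorem~\ref{thm:main} can be removed.

\begin{theorem}[Linearization at one scale]\label{thm:scale}
For every connected weighted graph and every $R>0$ there is a $1$-Lipschitz map $F$ from $(\Prob_\star(V),\Maas)$ to a Hilbert space such that $\|F(\mu)-F(\nu)\|\ge cR/\sqrt n$ whenever $\Maas(\mu,\nu)\ge R$.
\end{theorem}

By Theorem~\ref{thm:lower}(i) this is optimal up to the value of $c$. The kernel of the map is expressed in~\eqref{eq:kernel} through spanning tree counts and a resistance distance. Both theorems are proved in Section~\ref{sec:static}.

Several questions remain. We do not know whether any logarithmic factor is needed in Theorem~\ref{thm:main}, nor the correct exponent for unweighted graphs. Also, the construction behind Theorem~\ref{thm:main} keeps track of exponentially many candidates, and we make no claim about its running time.

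\subsection{Related work}

The distance $\Maas$ was introduced by Maas~\cite{maas}, and closely related structures by Mielke~\cite{mielke} and by Chow, Huang, Li and Zhou~\cite{chlz}. The joint convexity of its action, on which we rely throughout, was exploited by Erbar and Maas~\cite{em} and underlies the numerical method of~\cite{erss}. The infinitesimal link with effective resistance is developed in~\cite{rwc} and, from a thermodynamic viewpoint, in~\cite{ss}. The upper bound in Theorem~\ref{thm:static} is Peyre's argument for~\eqref{eq:peyre}, transferred to graphs. We are not aware of earlier estimates of $c_2(G)$ for general graphs, or of a proof that it is finite.

For classical Wasserstein distances, linearization through transport maps goes back to~\cite{wang}, and H\"older-type guarantees are given in~\cite{dm,lm}. Obstructions to bi-Lipschitz embeddings appear in~\cite{ann} for $\Wass_2$ and in~\cite{go} for $\Wass_1$. Bounds for finite point clouds are studied in~\cite{bdmqv,dym}. Those distances are defined by couplings and lack the interaction between masses that drives Theorem~\ref{thm:lower}.

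Our proofs use several ideas from elsewhere. Gaussian feature maps are due to Schoenberg~\cite{schoenberg}, and the lower bounds end with Enflo's inequality~\cite{enflo}. Combining single-scale maps is a standard theme~\cite{assouad,klmn}, but the general methods either replace the metric by a power of it or lose a factor depending on the number of points. Seo~\cite{seo} embedded the Grushin plane, whose singularity resembles those of $\Maas$, using a Whitney decomposition. Our way of combining scales adapts the halving algorithm of online learning~\cite{littlestone}, as it is used in the median mechanism of Roth and Roughgarden~\cite{rr}. The principle of paying only for failed predictions also underlies the sparse vector technique of differential privacy~\cite{dnrrv}. The usual guarantees for these methods deteriorate with the number of queries. We have infinitely many queries, and deal with this by retesting old predictions with increasing strictness.

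\subsection{Organization}

Section~\ref{sec:static} proves the static formula, introduces the envelopes that serve as reference measures, and treats a single scale. Section~\ref{sec:global} constructs the global embedding. Section~\ref{sec:lower} contains the two families of examples.

\section{Resistance distance at a variable reference measure}\label{sec:static}

In this section we prove Theorems~\ref{thm:static} and~\ref{thm:scale}. On $[0,\infty)^2$ the logarithmic mean is continuous, concave, nondecreasing and homogeneous of degree one, so the same is true of $\rho\mapsto f^\top L_\rho f$. By~\eqref{eq:norm}, the function $(\rho,h)\mapsto\|h\|_\rho^2$ is therefore jointly convex and lower semicontinuous, and
\begin{align}\label{eq:monotone}
\|h\|_{t\rho}=t^{-1/2}\|h\|_\rho\quad(t>0),\qquad\qquad\|h\|_\rho\le\|h\|_\sigma\quad(\rho\ge\sigma).
\end{align}
Each $\|\cdot\|_\rho$ satisfies the triangle inequality and is infinite outside $\R^V_0$.

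\subsection{The static formula}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $\rho\in\Prob(V)$ be such that $\|\rho-\mu\|_\rho$ and $\|\rho-\nu\|_\rho$ are finite, and let $0<\eta<1$. The segment $(1-t)\mu+t\rho$, $0\le t\le1-\eta$, lies in $\Prob_\star(V)$ and dominates $t\rho$. By~\eqref{eq:monotone} its length is at most
\begin{align*}
\int_0^1t^{-1/2}\|\rho-\mu\|_\rho\,dt=2\|\rho-\mu\|_\rho.
\end{align*}
The same holds with $\nu$ in place of $\mu$. The segment joining the two endpoints has length at most $\eta(1-\eta)^{-1/2}\|\mu-\nu\|_\rho$. Letting $\eta\to0$ gives $\Maas\le2\Stat$.

Conversely, let $(\rho_t)_{t\in[0,1]}$ be a piecewise $\mathcal C^1$ curve from $\mu$ to $\nu$ with constant speed $\ell$, and put $\rho=\int_0^1\rho_t\,dt$. Then $\rho-\mu=\int_0^1(1-t)\dot\rho_t\,dt$ and $\nu-\rho=\int_0^1t\dot\rho_t\,dt$. Joint convexity yields
\begin{align}\label{eq:average}
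\|\rho-\mu\|_\rho^2\le\int_0^1(1-t)^2\|\dot\rho_t\|_{\rho_t}^2\,dt=\frac{\ell^2}{3},\qquad\|\rho-\nu\|_\rho^2\le\frac{\ell^2}{3}.
\end{align}
Since $\ell$ can be arbitrarily close to $\Maas(\mu,\nu)$, we obtain $\Stat\le2\Maas/\sqrt3$.
\end{proof}

\subsection{Envelopes}

The static formula suggests a way to measure how much mass can be gathered at each vertex within a given budget.

\begin{definition}[Envelope]
For $\sigma\in\R^V_+$ and $R>0$, let
\begin{align*}
\Ball_R(\sigma):=\{\rho\in\R^V_+:\|\rho-\sigma\|_\rho\le R\},\qquad\Phi_R\sigma(x):=\max_{\rho\in\Ball_R(\sigma)}\rho(x).
\end{align*}
\end{definition}

The set $\Ball_R(\sigma)$ is closed and convex and contains $\sigma$. Its elements have the same total mass as $\sigma$, so the maximum exists. The envelope $\Phi_R\sigma$ typically has larger total mass.

\begin{lemma}\label{lem:envelope}
Let $\sigma\in\R^V_+$, $\mu,\nu\in\Prob_\star(V)$ and $R>0$.
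\begin{enumerate}[label=(\roman*)]
\item The envelope $\Phi_R\sigma$ dominates $\sigma$ and is nondecreasing in $R$ and in $\sigma$. For $t>0$ it satisfies $\Phi_{tR}(t^2\sigma)=t^2\Phi_R\sigma$. In particular, $\Phi_{2R}\sigma\le4\Phi_R\sigma$ and $\Phi_R(2\sigma)\le2\Phi_R\sigma$.
\item If $\Maas(\mu,\nu)>6R$, then $\|\mu-\nu\|_{\Phi_R\mu}>R/\sqrt n$.
\item $\Phi_R(\mu+n^{-1}\Phi_R\mu)\le9\,\Phi_R\mu$.
\item If $\Maas(\mu,\nu)\le R$, then $\Phi_R\nu\le16\,\Phi_R\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\rho\in\Ball_R(\sigma)$ and $\eta\in\R^V_+$, then $\rho+\eta\in\Ball_R(\sigma+\eta)$. Moreover $\Ball_{tR}(t^2\sigma)=t^2\Ball_R(\sigma)$. Both facts follow from~\eqref{eq:monotone}, and they imply the claims.

For the next two parts, choose for each vertex $x$ an element of $\Ball_R(\mu)$ attaining $\Phi_R\mu(x)$. The average $\bar\rho$ of these $n$ elements satisfies
\begin{align*}
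\bar\rho\in\Ball_R(\mu),\qquad\bar\rho\ge n^{-1}\Phi_R\mu.
\end{align*}

(ii) If $\|\mu-\nu\|_{\Phi_R\mu}\le R/\sqrt n$, then $\|\mu-\nu\|_{\bar\rho}\le R$, so $\|\bar\rho-\nu\|_{\bar\rho}\le2R$. Hence $\Stat(\mu,\nu)\le3R$ and $\Maas(\mu,\nu)\le6R$.

(iii) By monotonicity it suffices to bound each $\rho\in\Ball_R(\mu+\bar\rho)$. The identity
\begin{align*}
\rho+\bar\rho-3\mu=(\rho-\mu-\bar\rho)+2(\bar\rho-\mu)
\end{align*}
and~\eqref{eq:monotone} show that $\rho+\bar\rho\in\Ball_{3R}(3\mu)$. Thus $\rho\le\Phi_{3R}(3\mu)\le\Phi_{3R}(9\mu)=9\Phi_R\mu$.

(iv) By~\eqref{eq:average} there is $\rho_0\in\Ball_R(\mu)\cap\Ball_R(\nu)$. For $\rho\in\Ball_R(\nu)$, the identity
\begin{align*}
\rho+\rho_0-2\mu=(\rho-\nu)+(\nu-\rho_0)+2(\rho_0-\mu)
\end{align*}
shows that $\rho+\rho_0\in\Ball_{4R}(2\mu)$. Thus $\rho\le\Phi_{4R}(16\mu)=16\Phi_R\mu$.
\end{proof}

Part (iv) allows us to replace the logarithm of the envelope by a Lipschitz function.

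\begin{lemma}\label{lem:smooth}
For each $R>0$ and $x\in V$ there is a $(4/R)$-Lipschitz function $u_{R,x}$ on $(\Prob_\star(V),\Maas)$ such that
\begin{align}\label{eq:u}
\log_2\Phi_R\mu(x)\le u_{R,x}(\mu)\le\log_2\Phi_R\mu(x)+4.
\end{align}
\end{lemma}

\begin{proof}
Set $u_{R,x}(\mu):=\sup_{\nu\in\Prob_\star(V)}\{\log_2\Phi_R\nu(x)-4\Maas(\mu,\nu)/R\}$. A nearly shortest curve from $\mu$ to $\nu$ can be cut into $\lfloor\Maas(\mu,\nu)/R\rfloor+1$ pieces of length at most $R$. Applying Lemma~\ref{lem:envelope}(iv) to each piece gives the upper bound in~\eqref{eq:u}. The lower bound and the Lipschitz property follow from the definition.
\end{proof}

\subsection{Linearization at a single scale}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Fix $R>0$ and put $r=R/\sqrt n$ and $\lambda_\mu(x)=2^{u_{R,x}(\mu)}$, so that $\mu\le\lambda_\mu\le16\Phi_R\mu$. On the affine hull of $\Prob(V)$, let $g_\mu$ be the Gaussian density with mean $\mu$ and covariance $r^2L_{\lambda_\mu}$. Define $F(\mu)=r\sqrt{g_\mu}\in L^2$.

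Given $\mu$ and $\nu$, write $h=\mu-\nu$, $A=L_{\lambda_\mu}$ and $B=L_{\lambda_\nu}$. Let $\Tree(\cdot)$ denote the weighted spanning tree count of the graph with a given Laplacian. By the matrix tree theorem, this is $1/n$ times the determinant on $\R^V_0$. A Gaussian integral gives $\|F(\mu)-F(\nu)\|^2=2r^2(1-\kappa)$, where
\begin{align}\label{eq:kernel}
\kappa=\int\sqrt{g_\mu g_\nu}=\frac{\Tree(A)^{1/4}\,\Tree(B)^{1/4}}{\Tree\bigl(\frac{A+B}{2}\bigr)^{1/2}}\,\exp\Bigl(-\frac{h^\top(A+B)^\dagger h}{4r^2}\Bigr).
\end{align}
If $\xi_1,\dots,\xi_{n-1}$ are the eigenvalues of $A^\dagger B$ on $\R^V_0$, the first factor equals $\prod_j\cosh(\frac12\log\xi_j)^{-1/2}$.

By Lemma~\ref{lem:smooth} and the monotonicity and homogeneity of $\theta$, we have $|\log_2\xi_j|\le4\Maas(\mu,\nu)/R$. Since $\cosh t\le e^{t^2/2}$, the first factor is at least $\exp(-\Maas(\mu,\nu)^2/(2r^2))$. Since also $A+B\succeq L_\mu$,
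\begin{align*}
\|F(\mu)-F(\nu)\|^2\le\Maas(\mu,\nu)^2+\tfrac12\|h\|_\mu^2.
\end{align*}
As $\nu\to\mu$ the ratio $\|h\|_\mu/\Maas(\mu,\nu)$ tends to $1$. The pointwise Lipschitz constant of $F$ is thus at most $\sqrt{3/2}$ everywhere. Because $\Maas$ is a length metric, $F$ is $\sqrt{3/2}$-Lipschitz.

Now suppose $\Maas(\mu,\nu)>6R$. Lemma~\ref{lem:envelope}(ii) gives $h^\top A^\dagger h\ge r^2/16$. If every $\xi_j\le3$, then $A+B\preceq4A$ and $\kappa\le e^{-1/256}$. Otherwise $\kappa\le\cosh(\frac12\log3)^{-1/2}<1$. In both cases $\|F(\mu)-F(\nu)\|\ge cr$. To finish, replace $R$ by $R/7$ and rescale $F$.
\end{proof}

\section{Linearization at all scales}\label{sec:global}

This section proves Theorem~\ref{thm:main}. The direct sum of the preceding maps over all dyadic scales is not Lipschitz, because each of infinitely many scales may contribute a constant to the squared speed. There are two contributions, one from the mean of the Gaussian and one from its reference measure. The first will be controlled by telescoping. For the second, we predict the envelope at each scale from what was learned at coarser scales, so that the dependence on $\mu$ costs nothing while the predictions are accurate.

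\subsection{Selecting the reference measures}

Let $R_0=4\max\{\|\rho-\sigma\|_\pi:\rho,\sigma\in\Prob(V)\}$ and $R_i=2^{-i}R_0$. Taking $\rho=\pi$ in Theorem~\ref{thm:static} shows that $\Maas\le R_0$. Also $\frac12(\mathbf 1_x+\pi)\in\Ball_{R_0}(\mu)$ for every $x$ and $\mu$, where $\mathbf 1_x$ is the unit mass at $x$. Hence $\Phi_{R_0}\mu\ge\frac12$. We abbreviate $u_{i,x}=u_{R_i,x}$ and set
\begin{align*}
J=\lceil\log_2n\rceil+20,\qquad p=\lceil\log_2n\rceil+1,\qquad\tau_j=5+\frac1{j+1}\quad(j\ge0).
\end{align*}
Let $K$ be the least positive integer such that
\begin{align}\label{eq:K}
2^K>\bigl((K+1)J\bigr)^n.
\end{align}
Then $K\le Cn\log n$. A \emph{candidate} is a family $e=(k_x,z_x)_{x\in V}$ with $k_x\in\{0,\dots,K\}$ and $z_x\in\mathbb Z/J\mathbb Z$. Informally, $k_x$ says after how many corrections the mass at $x$ starts to matter, and $z_x$ gives the binary logarithm of that mass modulo $J$.

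We describe a randomized procedure with input $\mu\in\Prob_\star(V)$. It maintains a set of surviving candidates, initially all of them; a counter $k$, initially $0$; and a list of pending guesses, initially empty. It outputs positive vectors $\lambda_0\ge\lambda_1\ge\cdots$, starting with $\lambda_0\equiv1$. Round $i\ge1$ uses the integers
\begin{align*}
b_{i,x}=\bigl\lfloor\log_2(\lambda_{i-1}(x)/n)\bigr\rfloor-18,
\end{align*}
which are nonincreasing in $i$, and runs as follows.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \emph{Guess.} Each surviving candidate $e$ proposes a vector $\sigma_e$. If $k<k_x$, then $\sigma_e(x)=2^{b_{i,x}}$. Otherwise $\sigma_e(x)=2^a$, where $a$ is the integer in $[b_{i,x},b_{i,x}+J)$ congruent to $z_x$. The \emph{prediction} of $e$ at $x$ is $\log_2\Phi_{R_i}\sigma_e(x)$. For each $x$, let $\gamma_x$ be the lower median of these predictions. Append the guess $(i,x,\gamma_x)$ to the list, and record the predictions with it.

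\item \emph{Test.} Go through the pending guesses $(i',x,\gamma)$ and the signs $\epsilon\in\{+1,-1\}$ in a fixed order. The \emph{age} of such a test is $j=i-i'$, and its \emph{score} is
\begin{align*}
s=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{\epsilon\,(u_{i',x}(\mu)-\gamma)-\tau_{j+1}}{\tau_j-\tau_{j+1}}\Bigr\}\Bigr\}.
\end{align*}
Let $\alpha$ be $s^p$ times a right angle. Using fresh randomness, the test raises an \emph{alarm} with probability $\sin^2\alpha$. Stop at the first alarm.

\item \emph{Correct or accept.} If a test raised an alarm, keep only the candidates whose recorded prediction $y$ for that guess satisfies $\epsilon(y-\gamma)>0$. Then increase $k$ by one, empty the list, and return to Step~1 of the same round. If there was no alarm, set
\begin{align*}
\lambda_i(x)=\min\{\lambda_{i-1}(x),\,2^{\gamma_x+6}\},
\end{align*}
keep the list, and begin round $i+1$.
\end{enumerate}

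One execution of these three steps is a \emph{pass}. The \emph{transcript} is the sequence of test outcomes. The candidates, guesses and outputs are determined by the transcript and the graph; the input $\mu$ affects only the probabilities of the outcomes. We call a finite transcript \emph{possible for $\mu$} if it has positive probability on input $\mu$.

\begin{lemma}[Accuracy]\label{lem:accuracy}
Along any transcript that is possible for $\mu$, every output satisfies
\begin{align*}
\mu\le\lambda_i\le2^{16}\,\Phi_{R_i}\mu.
\end{align*}
\end{lemma}

\begin{proof}
This holds for $i=0$. A test with score $1$ always raises an alarm. Acceptance in round $i$ therefore implies $|u_{i,x}(\mu)-\gamma_x|<\tau_0=6$ for all $x$. By~\eqref{eq:u},
\begin{align*}
\mu(x)\le\Phi_{R_i}\mu(x)\le2^{\gamma_x+6}\le2^{16}\Phi_{R_i}\mu(x),
\end{align*}
and the claim follows by induction.
\end{proof}

\begin{lemma}[Few corrections]\label{lem:alarms}
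Along any transcript that is possible for $\mu$, some candidate survives and fewer than $K$ alarms occur. In particular, the procedure is well defined and every round terminates.
\end{lemma}

\begin{proof}
Put $a_x=\lceil\log_2\mu(x)\rceil$. In round $i$, Lemmas~\ref{lem:accuracy} and~\ref{lem:envelope}(i) give
\begin{align}\label{eq:window}
2^{b_{i,x}}\le\frac{\lambda_{i-1}(x)}{2^{18}n}\le\frac{\Phi_{R_i}\mu(x)}{n},\qquad a_x<\log_2\lambda_{i-1}(x)+1<b_{i,x}+J.
\end{align}
Thus the vector $\sigma^{(i)}(x):=2^{\max\{a_x,b_{i,x}\}}$ lies between $\mu$ and $2(\mu+n^{-1}\Phi_{R_i}\mu)$. By Lemma~\ref{lem:envelope}(i) and (iii), its envelope at scale $R_i$ lies between $\Phi_{R_i}\mu$ and $18\Phi_{R_i}\mu$. Together with~\eqref{eq:u}, this yields
\begin{align}\label{eq:good}
\bigl|\log_2\Phi_{R_i}\sigma^{(i)}(x)-u_{i,x}(\mu)\bigr|\le5,\qquad x\in V.
\end{align}

Consider a possible transcript that ends with its $N$th alarm, where $N\le K$. Number the alarms $0,\dots,N-1$, and let $i_k$ be the round in which the guess responsible for alarm $k$ was \emph{made}. The list is emptied at every alarm. Hence that guess was made when the counter had value $k$, and $i_0\le\dots\le i_{N-1}$.

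Define a candidate $e^*$ by taking $z_x=a_x\bmod J$ and letting $k_x$ be the least $k<N$ with $a_x\ge b_{i_k,x}$. If there is no such $k$, let $k_x=K$. Since $b_{i_k,x}$ is nonincreasing in $k$, for $k<N$ we have $k\ge k_x$ exactly when $a_x\ge b_{i_k,x}$. In that case $a_x\in[b_{i_k,x},b_{i_k,x}+J)$ by~\eqref{eq:window}. So in round $i_k$, with counter $k$, the proposal of $e^*$ is $\sigma^{(i_k)}$.

Suppose alarm $k$ came from the guess $(i_k,x,\gamma)$ with sign $\epsilon$. Its score was positive, so $\epsilon(u_{i_k,x}(\mu)-\gamma)>5$. By~\eqref{eq:good}, the prediction $y$ of $e^*$ satisfies $\epsilon(y-\gamma)>0$. Thus $e^*$ survives all $N$ alarms.

On the other hand, $\gamma$ is a median over the surviving candidates, and this set does not change while the guess is pending. Each alarm therefore removes at least half of the set. It follows that $2^N\le((K+1)J)^n$, and $N<K$ by~\eqref{eq:K}.
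\end{proof}

\subsection{Dependence of the transcript on the input}

Let $\Omega_i$ be the set of transcripts up to the end of round $i$ that are possible for at least one input; $\Omega_0$ consists of the empty transcript. By Lemma~\ref{lem:alarms}, $\Omega_i$ is finite. Let $\psi_\omega(\mu)$ be the square root of the probability of a transcript $\omega$ on input $\mu$. It is a product of factors $\sin\alpha$ and $\cos\alpha$, one for each test, and so it is a Lipschitz function of $\mu$. We write $\E_\mu$ for expectation over a run with input $\mu$.

\begin{lemma}[Total sensitivity]\label{lem:sensitivity}
There is a number $\Lambda$ with $n\le\Lambda^2\le Cn(\log n)^3$ such that every $\mathcal C^1$ curve $(\mu_t)$ in $\Prob_\star(V)$ satisfies, for almost every $t$,
\begin{align*}
\sum_{i\ge0}R_i^2\sum_{\omega\in\Omega_i}\Bigl(\frac{d}{dt}\psi_\omega(\mu_t)\Bigr)^2\le\Lambda^2\,\|\dot\mu_t\|_{\mu_t}^2.
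\end{align*}
\end{lemma}

\begin{proof}
There are countably many tests, and their scores are locally Lipschitz in $t$. Fix $t$ at which all of them are differentiable, and write $\mu=\mu_t$ and $v=\|\dot\mu_t\|_{\mu_t}$.

A test splits a partial transcript with amplitude $\psi$ into two, with amplitudes $\psi\sin\alpha$ and $\psi\cos\alpha$. The squares of their derivatives add up to $\dot\psi^2+\psi^2\dot\alpha^2$. Induction over the tree of transcripts gives
\begin{align*}
\sum_{\omega\in\Omega_i}\dot\psi_\omega^2=\sum_{l=1}^iI_l,\qquad I_l:=\E_\mu\sum_{\text{tests run in round }l}\dot\alpha^2.
\end{align*}
The quantity to be bounded is thus $\frac43\sum_lR_l^2I_l$.

Consider a test of age $j$ in round $l$. Since $R_{l-j}=2^jR_l$, Lemma~\ref{lem:smooth} gives
\begin{align*}
|\dot s|\le\frac{4\beta_jv}{R_l},\qquad\beta_j:=(j+1)(j+2)\,2^{-j}.
\end{align*}
We have $\dot\alpha^2\le Cp^2s^{2p-2}\dot s^2$ and $\sin\alpha\ge s^p$. If $s\ge\frac12$, then $s^{2p-2}\le4\sin^2\alpha$. If $s<\frac12$, then $s^{2p-2}\le n^{-2}$. Consequently
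\begin{align}\label{eq:onetest}
R_l^2\dot\alpha^2\le Cp^2v^2\beta_j^2\bigl(\sin^2\alpha+n^{-2}\mathbf 1\{s>0\}\bigr).
\end{align}

We sum the two terms separately over all tests that are run. The sequence $\beta_j$ is bounded, and the expected sum of $\sin^2\alpha$ is the expected number of alarms, which is less than $K$. The first term therefore contributes at most $Cp^2v^2K$.

For the second term, call a pass \emph{live} if some pending test has positive score. Suppose a live pass ends without an alarm. A test of age $j$ with positive score has $\epsilon(u_{i',x}(\mu)-\gamma)>\tau_{j+1}$. In the next pass it is still pending and has age $j+1$, so its score is $1$. That pass must end with an alarm. Hence every live pass either ends with an alarm or immediately precedes one that does, and almost surely there are fewer than $2K$ live passes in the entire run.

A pass contains at most $2n$ tests of each age, and $\sum_j\beta_j^2<\infty$. So the second term in~\eqref{eq:onetest} also contributes at most $Cp^2v^2K$. Since $p^2K\le Cn(\log n)^3$, the lemma follows.
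\end{proof}

\subsection{The embedding}

For $a\in\R^V$, let $\Gamma(a)$ be the unit vector in $L^2(\R^V)$ that is a positive multiple of $z\mapsto e^{-|z-a|^2}$. Then
\begin{align*}
\langle\Gamma(a),\Gamma(a')\rangle=e^{-|a-a'|^2/2}.
\end{align*}
Along a differentiable curve $(a_t)$, the derivative of $\Gamma(a_t)$ has norm $|\dot a_t|$ and is orthogonal to $\Gamma(a_t)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A transcript $\omega\in\Omega_i$ determines $\lambda_0\ge\dots\ge\lambda_i>0$. Define
\begin{align*}
Q_\omega=L_{\lambda_i}^\dagger-L_{\lambda_{i-1}}^\dagger\quad(i\ge1),\qquad\qquad Q_\omega=L_{\lambda_0}^\dagger\quad(i=0).
\end{align*}
These matrices are positive semidefinite by~\eqref{eq:monotone}. If $\omega_0,\omega_1,\dots$ are the successive transcripts of one run, then
\begin{align}\label{eq:telescope}
\sum_{i=0}^Nh^\top Q_{\omega_i}h=\|h\|_{\lambda_N}^2,\qquad h\in\R^V_0.
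\end{align}
Put $r_i=R_i/\Lambda$ and
\begin{align*}
F_i(\mu)=\Bigl(r_i\,\psi_\omega(\mu)\,\Gamma\bigl(Q_\omega^{1/2}\mu/r_i\bigr)\Bigr)_{\omega\in\Omega_i},\qquad F=\bigoplus_{i\ge0}F_i.
\end{align*}
Since $\|F_i(\mu)\|=r_i$, the map $F$ takes values in the Hilbert direct sum.

\emph{Upper bound.} Along a $\mathcal C^1$ curve $(\mu_t)$, for almost every $t$,
\begin{align*}
\Bigl\|\frac{d}{dt}F_i(\mu_t)\Bigr\|^2=r_i^2\sum_{\omega\in\Omega_i}\dot\psi_\omega^2+\E_{\mu_t}\bigl[\dot\mu_t^\top Q_{\omega_i}\dot\mu_t\bigr].
\end{align*}
Sum over $i\le N$. By Lemma~\ref{lem:sensitivity}, the first terms add up to at most $\|\dot\mu_t\|_{\mu_t}^2$. So do the second terms, by~\eqref{eq:telescope} and the inequality $\lambda_N\ge\mu_t$ of Lemma~\ref{lem:accuracy}. Integrating along curves and letting $N\to\infty$, we find that $F$ is $\sqrt2$-Lipschitz.

\emph{Lower bound.} Let $\mu\ne\nu$ and $h=\mu-\nu$. For unit vectors $\Gamma,\Gamma'$ and real numbers $\psi,\psi'$, minimizing over $\psi'$ shows that $\|\psi\Gamma-\psi'\Gamma'\|^2\ge\psi^2(1-\langle\Gamma,\Gamma'\rangle^2)$. Hence
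\begin{align*}
\|F_i(\mu)-F_i(\nu)\|^2\ge r_i^2\,\E_\mu\Bigl[1-e^{-h^\top Q_{\omega_i}h/r_i^2}\Bigr]\ge\frac12\,\E_\mu\min\bigl\{r_i^2,\ h^\top Q_{\omega_i}h\bigr\}.
\end{align*}
As $r_i\ge r_N$ for $i\le N$, summing and using~\eqref{eq:telescope} gives
\begin{align}\label{eq:lowersum}
\|F(\mu)-F(\nu)\|^2\ge\frac12\,\E_\mu\min\bigl\{r_N^2,\ \|h\|_{\lambda_N}^2\bigr\}.
\end{align}
Take the least $N$ with $6R_N<\Maas(\mu,\nu)$. Since $\Maas\le R_0$, we have $N\ge1$ and $R_N\ge\Maas(\mu,\nu)/12$. By Lemmas~\ref{lem:accuracy} and~\ref{lem:envelope}(ii), almost surely
\begin{align*}
\|h\|_{\lambda_N}^2\ge2^{-16}\|h\|_{\Phi_{R_N}\mu}^2\ge2^{-16}\,\frac{R_N^2}{n}\ge2^{-16}r_N^2.
\end{align*}
Now~\eqref{eq:lowersum} yields $\|F(\mu)-F(\nu)\|\ge c\,\Maas(\mu,\nu)/\Lambda$. Therefore $c_2(G)\le C\Lambda\le C\sqrt n(\log n)^{3/2}$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:main}, \ref{thm:static} and~\ref{thm:scale} use only the properties of $\theta$ listed at the start of Section~\ref{sec:static}, together with its smoothness and positivity on $(0,\infty)^2$. They hold with the same constants for every mean with these properties, including the arithmetic, geometric and harmonic means.
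\end{remark}

\section{Lower bounds for linearization}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by placing a Hamming cube in the simplex. For $s\in\{0,1\}^k$, let $\bar s$ be the antipode of $s$, and let $s^{(i)}$ differ from $s$ only in coordinate $i$. Enflo's inequality~\cite{enflo} states that every Hilbert-valued map $H$ on the cube satisfies
\begin{align*}
\sum_s\|H(s)-H(\bar s)\|^2\le\sum_s\sum_{i=1}^k\|H(s)-H(s^{(i)})\|^2.
\end{align*}
Suppose we have measures $\mu_s$ with $\Maas(\mu_s,\mu_{s^{(i)}})\le\ell$ and $\Maas(\mu_s,\mu_{\bar s})\ge R$ for all $s$ and $i$. Then every $1$-Lipschitz map $F$ satisfies
\begin{align}\label{eq:enflo}
\min_s\|F(\mu_s)-F(\mu_{\bar s})\|\le\ell\sqrt k,\qquad\text{and so}\qquad c_2(G)\ge\frac{R}{\ell\sqrt k}.
\end{align}

In this section we divide $L_\rho$ by $\Vol_w(G)$. This only rescales $\Maas$, and the conductance of an edge becomes $w_{xy}\theta(\rho(x)/\Deg_x,\rho(y)/\Deg_y)$. We use two elementary estimates. The Cauchy--Schwarz inequality along curves gives
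\begin{align}\label{eq:test}
|f^\top(\mu-\nu)|\le\Maas(\mu,\nu)\sup_{\rho\in\Prob(V)}(f^\top L_\rho f)^{1/2}.
\end{align}
The formula $\theta(a,b)=(a-b)/(\log a-\log b)$ gives
\begin{align}\label{eq:theta}
\frac{a}{2\log q}\le\theta(a,a/q)\le\frac{a}{\log q},\qquad a>0,\ q\ge2.
\end{align}
To bound lengths from above we use Thomson's principle: $\|h\|_\rho^2$ is at most the energy of any flow with divergence $h$, where the energy is the sum over edges of the squared flow divided by the conductance.

\subsection{Example: Weighted combs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $k=\lfloor n/3\rfloor$ and $0<\varepsilon\le1$. Take a path with $n-2k$ vertices and unit weights, called the spine, and distinct vertices $x_1,\dots,x_k$ on it. Attach a tooth $\{y_i,z_i\}$ to each $x_i$, with $w_{x_iy_i}=\varepsilon$ and $w_{y_iz_i}=k$. Then $\Deg_{x_i}\in[1,3]$ and $\Deg_{y_i}\in[k,2k]$.

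Put $t=1/(4n)$. The measure $\mu_s$ has mass $t$ at every vertex, additional mass $ts_i$ at each $y_i$, and all remaining mass at $x_1$. We call this remaining mass the reserve. It is at least $2/3$.

Let $f$ vanish on the spine and equal $2s_i-1$ on the $i$th tooth. Applying~\eqref{eq:theta} with $a=\rho(x_i)+\rho(y_i)$ and $q=k$, we get for every $\rho\in\Prob(V)$
\begin{align*}
f^\top L_\rho f\le\varepsilon\sum_{i=1}^k\frac{\rho(x_i)+\rho(y_i)}{\log k}\le\frac{\varepsilon}{\log k}.
\end{align*}
Since $f^\top(\mu_s-\mu_{\bar s})=kt$, inequality~\eqref{eq:test} gives
\begin{align*}
\Maas(\mu_s,\mu_{\bar s})\ge R:=kt\sqrt{\varepsilon^{-1}\log k}.
\end{align*}

To change $s_i$ from $0$ to $1$, follow three line segments. Move the reserve from $x_1$ to $x_i$, then move mass $t$ from $x_i$ to $y_i$, and then return the rest of the reserve to $x_1$. Every spine edge has conductance at least $t/3$ throughout, so the lengths of the first and third segments are bounded independently of $\varepsilon$. On the second segment, the edge $x_iy_i$ has conductance at least
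\begin{align*}
\varepsilon\,\theta\Bigl(\frac16,\frac{t}{2k}\Bigr)\ge\frac{c\,\varepsilon}{\log k}.
\end{align*}
For small enough $\varepsilon$ we conclude that $\Maas(\mu_s,\mu_{s^{(i)}})\le Ct\sqrt{\varepsilon^{-1}\log k}=CR/k$. The claim follows from~\eqref{eq:enflo}.
\end{proof}

\subsection{Example: Unweighted graphs}

Large degrees can play the role of small weights.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $k\ge2$ and $N=k^2$. Take a clique on $N$ vertices containing distinct vertices $x_1,\dots,x_k$. Join each $x_i$ to the center $y_i$ of a separate star with $N$ leaves. The graph has $n=k^3+k^2+k$ vertices, with $\Deg_{x_i}=N$ and $\Deg_{y_i}=N+1$.

Put $t=1/(4k)$. The measure $\mu_s$ has mass $1/(4n)$ at every vertex and additional mass $ts_i$ at each $y_i$. The remaining mass, which is at least $1/2$, is spread uniformly over the clique.

If $f$ vanishes on the clique and equals $2s_i-1$ on the $i$th star, then
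\begin{align*}
f^\top L_\rho f\le\frac1N\sum_{i=1}^k\bigl(\rho(x_i)+\rho(y_i)\bigr)\le\frac1N.
\end{align*}
By~\eqref{eq:test}, $\Maas(\mu_s,\mu_{\bar s})\ge kt\sqrt N=k/4$.

To change $s_i$ from $0$ to $1$, first take mass $1/2$ uniformly from the clique and gather it at $x_i$. Parametrize this segment by the gathered mass $a\in(0,\frac12]$. Its velocity is the divergence of a flow of size $1/N$ on each clique edge at $x_i$. The mass at $x_i$ is at least $a$ and all other masses are at least $1/(4n)$, so by~\eqref{eq:theta} these edges have conductance at least $ca/(N\log n)$. The length of the segment is therefore at most
\begin{align*}
C\int_0^{1/2}\sqrt{\frac{\log n}{a}}\,da\le C\sqrt{\log n}.
\end{align*}
Next move mass $t$ from $x_i$ to $y_i$. That edge has conductance at least $c/(N\log n)$, so this costs at most $Ct\sqrt{N\log n}\le C\sqrt{\log n}$. Finally, spread mass $\frac12-t$ from $x_i$ over the clique, which obeys the same bound as the first segment.

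Thus $\Maas(\mu_s,\mu_{s^{(i)}})\le C\sqrt{\log n}$, and~\eqref{eq:enflo} gives $c_2(G)\ge c\sqrt{k/\log n}\ge c\,n^{1/6}/\sqrt{\log n}$.
\end{proof}

\end{document}
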